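\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{Decoy Ballots and the Full Price of a Majority:\\ The Objection Rule and the Devil's Ladder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Citizens who care only about the outcome of a vote will sell their ballots for almost nothing when none of them is pivotal. We show that decoy ballots can remove this weakness. We construct a voting system with transferable ballots that follows majority rule with probability at least $1-\delta$. An adversary who wants to pass a proposal against the majority must pay, in expectation and up to an arbitrarily small error, the \emph{entire stake} of as many citizens as she needs to win over, times her probability of success. No system of this accuracy can enforce more. The bound holds for every mechanism and every equilibrium, provided that citizens are risk-neutral, their ballot holdings are private, only the decision is announced, and payments to them are non-negative. Among monotone systems for large electorates, $\delta^{-1+o(1)}$ ballots per citizen are necessary and sufficient to enforce any fixed fraction of this price at any fixed percentage margin.
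\end{abstract}

\section{Introduction}

In an electronic election a ballot can be as easy to sell as a password. \citet{chaum} proposed to fight such trade with \emph{decoy ballots}, which look like real ballots but are not counted. A vote buyer, the \emph{adversary}, would then waste her budget on them, and \citet{parkes} gave conditions under which this defense works. \citet{gmt17,gmt22} answered with the \emph{Devil's Menu}, a mechanism that makes citizens reveal which ballots are real and buys the decoys for almost nothing. This leaves a basic question. Is there any decoy system that withstands all mechanisms, and how high a price can it enforce?

There is a second obstacle. In \citet{gmt17}, a real ballot has a fixed value to its holder. As those authors note, however, citizens ultimately care about the decision. A ballot is then worth only the influence it carries, and the adversary can remove that influence by buying the other ballots. This is why majorities can be captured at negligible cost \citep{neeman,dalbo,dekel}.

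The natural benchmark lies at the other extreme. Suppose that each opponent of a proposal loses $U$ if it passes, and that the proposal is $g$ votes short. The adversary can always promise $U$ to each of $g$ opponents in the event that it passes. We call $gU$ the \emph{full price}. It is the cost that arises in \citet{dalbo} when offers may depend only on the collective decision. Later work determines the cost of other specified families of bribes \citep{morgan,louis,bprivacy}. We know of no earlier voting system that enforces the full price against all mechanisms.

In this paper we construct such a system, which we call the \emph{Objection Rule}. Its ballots can be sold, and the adversary may commit to any mechanism. She may cross-check reports, use lotteries and private messages, cast purchased ballots as she likes, pay according to the decision, and select the equilibrium. We assume that citizens are risk-neutral, that their ballot holdings are private, that only the decision is announced, and that money flows only from the adversary to the citizens.

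The system has two ingredients. Each vote is split into many small ballots, which are mixed with a secret number of decoys. A seller can therefore always keep one real ballot and deliver a decoy in its place. In addition, the counting rule ensures that, \emph{however the ballots are cast}, keeping one ballot has a small effect that is spread over a majority of the citizens. The adversary cannot remove this effect, and she cannot concentrate it on a few people or on rare events. Up to small terms, she can do no better than to make $g$ opponents indifferent to the decision.\footnote{Fake credentials go back to \citet{jcj}, and undisclosed numbers of them are used by \citet{trip}. Our counting rule is a smoothed function of order statistics, in the tradition of \citet{moulin}. Lemma~\ref{lem:decoy} adds up local incentive constraints as in \citet{myerson}. Inequality~\eqref{eq:private} is a form of differential privacy \citep{dwork}.}

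There are four main results. In all of them, voting systems are monotone, and $\delta$ bounds the probability that sincere voting departs from majority rule. First, the Objection Rule enforces the full price, times the probability of success and up to an arbitrarily small error, for every odd number $n$ of citizens and all margins at once (Theorem~\ref{thm:main}). Second, if an error of $\varepsilon nU$ in the price is acceptable, then $O(\delta^{-1}\ln(1/\delta))$ ballots per citizen suffice for fixed $\varepsilon$ and small $\delta$, however large the electorate (Theorem~\ref{thm:jury}). Third, this number is nearly optimal. For large $n$, every system with $M$ ballots can be captured for $\delta^{1-o(1)}MU$ in an equilibrium of a two-slot attack, the \emph{Devil's Ladder} (Theorem~\ref{thm:ladder}). Fourth, while these results concern an adversary who wants the proposal to pass, a symmetric system protects both alternatives at a constant fraction of the full price, for a fixed percentage margin and a success probability bounded away from zero (Proposition~\ref{prop:both}).

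Section~\ref{sec:model} sets out the model. Section~\ref{sec:rule} introduces the Objection Rule and proves the main theorem. Section~\ref{sec:number} studies the number of ballots. Section~\ref{sec:ext} contains extensions, and Section~\ref{sec:conc} concludes.

\section{The Model}\label{sec:model}

An odd number $n$ of risk-neutral citizens decide on a proposal. Each \emph{opponent} $i\in O$ loses $U>0$ if it passes. The other citizens are \emph{supporters} and gain if it passes. The designer of the voting system does not know $O$, but the citizens and the adversary do. When the opponents are a majority, the proposal lacks
\[
g=|O|-\frac{n-1}{2}
\]
votes. We refer to the adversary as ``she'' and to a citizen as ``he.''

A \emph{voting system} has two parts. The first is a lottery with finite support over profiles $s=(s_1,\dots,s_n)$. Citizen $i$ privately learns his type $s_i$, which specifies how many ballots he receives and what he is told about each. Every ballot is cast as yes or no, and an unused ballot counts as no. The second part is a counting rule. It gives the probability $\Phi(s,v)$ that the proposal passes when the ballots are cast according to $v$. Only the decision is announced.

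We require every system to be \emph{monotone}: changing a ballot from no to yes never lowers $\Phi$. Without an adversary, it is then a dominant strategy to vote \emph{sincerely}, that is, to cast all one's ballots for one's preferred decision. The system has \emph{error at most $\delta$} if, for every set $O$, sincere voting yields the majority's decision with probability at least $1-\delta$.

Ballots can be handed over irrevocably and cannot be forged. They all look alike to everyone except their original holder. An \emph{attack} is any finite extensive-form game, possibly with chance moves, to which the adversary commits. In it, citizens exchange messages with her and may hand over ballots. She casts each ballot she has received as the rules of the attack prescribe, and the citizens cast their remaining ballots in secret. The play also determines two amounts $T_i^1,T_i^0\ge0$ for each citizen. He is paid $T_i^1$ if the proposal passes and $T_i^0$ if it fails.

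An \emph{equilibrium} is a Bayesian Nash equilibrium, possibly in mixed strategies. Given one, we write $W$ for the probability that the proposal passes and $C$ for the adversary's expected total payment.

Because ballots look alike, a citizen can \emph{imitate} any type that holds no more ballots than he does. He assigns the roles of that type's ballots to some of his own, follows that type's strategy, and secretly casts any ballots left over. Our lower bounds use only deviations of this kind.

Finally, consider the brute-force attack, which promises $U$ to each of $g$ opponents if the proposal passes. These citizens become indifferent, so there is an equilibrium in which they vote yes and all others vote sincerely. In every system with error at most $\delta$, this gives
\begin{equation}\label{eq:brute}
W\ge1-\delta\qquad\text{and}\qquad C=gWU.
\end{equation}

\section{The Objection Rule}\label{sec:rule}

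The parameters of the system are a probability $p\in(0,1]$, positive integers $\ell$ and $\theta$, numbers $w\in(0,1]$ and $b$, and a function $B:\mathbb R\to[0,\infty)$. We require that
\begin{equation}\label{eq:B}
B\text{ is convex with slopes in }[0,w],\qquad B(z)\ge w(z-b)\text{ for all }z.
\end{equation}
Put $m=\ell\theta$, $a=1-e^{-w}$ and $D=\ell\lceil\ell/a\rceil$. Note that $a\ge w/2$ and $aD\ge\ell^2$. The system runs in four steps.

\begin{enumerate}
\item Each citizen $i$ becomes a \emph{juror} with probability $p$ and is assigned a number $d_i$, uniform on $\{0,\dots,D-1\}$. All these draws are independent. Let $J$ be the set of jurors.

\item Ballots are issued as in Table~\ref{tab:ballots}. Each citizen learns the kind of each of his ballots.

\item For $i\in J$, let $x_i\in\{0,\dots,m\}$ be the number of his objection ballots that are cast as no. With $\varphi(u)=\min\{1,\max\{0,1+u/\ell\}\}$, compute
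\[
Z_t=\sum_{i\in J}\varphi(x_i-t),\qquad F=\sum_{t=0}^{m+\ell-1}B(Z_t).
\]

\item If a majority of the plain ballots say yes, the proposal passes with probability $\Phi=e^{-F}$. Otherwise $\Phi=0$.
\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|}
 & plain ballots & objection ballots & decoys\\ \hline
juror & $1$ & $m$ & $d_i$\\ \hline
other citizen & $1$ & $0$ & $m+d_i$\\ \hline
\end{tabular}
\caption{The ballots of citizen $i$ under the Objection Rule.}
\label{tab:ballots}
\end{table}

The system is monotone. To read the formula, suppose that everyone is a juror and $B(z)=w\max\{0,z-(n-1)/2\}$. Roughly, $Z_t$ counts the citizens with at least $t$ objections, so $F$ is about $w$ times the sum of the $(n+1)/2$ smallest values of $x_i$. The rule thus looks at the least hostile majority and lets each of its objections veto the proposal with a small probability. The gradual slope of $\varphi$ ensures that one more objection does not simply push a citizen out of that majority.

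Given how all ballots are cast, let $\Delta_i$ be the expected fall in $\Phi$ when one of juror $i$'s objection ballots, chosen uniformly at random, is set to no. The first lemma says that this influence is never concentrated on one juror and, up to small errors, never vanishes on a group of more than $b$ jurors.

\begin{lemma}\label{lem:rule}
However the ballots are cast, $0\le\Delta_i\le a\Phi$ for every $i\in J$. Moreover, every $G\subseteq J$ satisfies
\[
\sum_{i\in G}\frac{\Delta_i}{a}\ \ge\ (|G|-b)\,\Phi-\frac{2|G|}{\ell}-\frac1{w\theta}.
\]
\end{lemma}

\begin{proof}
If $x_i=m$, then $\Delta_i=0$. Otherwise, raising $x_i$ by one raises $Z_t$ by $1/\ell$ for $x_i<t\le x_i+\ell$ and leaves the other $Z_t$ unchanged. It therefore raises $F$ by
\[
f_i=\sum_{t=x_i+1}^{x_i+\ell}\bigl[B(Z_t+1/\ell)-B(Z_t)\bigr]\in[0,w].
\]
Hence $\Delta_i=\Phi\,(1-x_i/m)(1-e^{-f_i})$, which lies in $[0,a\Phi]$.

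For the second claim, put $Y_t=\sum_{i\in G}\varphi(x_i-t)$ and $\kappa=|G|/\ell$. Let $\nu_t$ be the number of $i\in G$ with $x_i<t\le x_i+\ell$. Then $Y_0=|G|$ and $Y_{t-1}-Y_t=\nu_t/\ell\le\kappa$. In particular, $Y_{t-1}-\kappa\le Y_t\le Z_t$. The interval $[Y_t-\kappa,Y_{t-1}-\kappa]$ thus has length $\nu_t/\ell$ and lies to the left of $Z_t$. By convexity,
\[
\nu_t\bigl[B(Z_t+1/\ell)-B(Z_t)\bigr]\ \ge\ B(Y_{t-1}-\kappa)-B(Y_t-\kappa).
\]
Let $G'=\{i\in G:x_i<\theta\}$. For $t\le\theta$, the number $\nu_t$ counts only members of $G'$. Summing over $t=1,\dots,\theta$ gives
\begin{equation}\label{eq:sumf}
\sum_{i\in G'}f_i\ \ge\ B(|G|-\kappa)-B(Y_\theta-\kappa)\ \ge\ w(|G|-\kappa-b)-\frac F\theta .
\end{equation}
The last step uses \eqref{eq:B} and $B(Y_\theta-\kappa)\le B(Z_\theta)\le F/\theta$, which holds because $Z_t$ is non-increasing in $t$.

For $i\in G'$ we have $1-x_i/m\ge1-1/\ell$, and concavity gives $1-e^{-f_i}\ge af_i/w$. Thus $\Delta_i/a\ge\Phi f_i/w-1/\ell$. Summing over $G'$ and using \eqref{eq:sumf} together with $\Phi F\le Fe^{-F}\le1$ proves the claim.
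\end{proof}

The second lemma shows how the decoys turn this small influence into a large payment. Given an equilibrium of an attack, let $P_i^J$ be the expected payment to $i$ conditional on $i\in J$. Put $q_i=\E[\Delta_i\mid i\in J]/a$, which lies in $[0,1]$.

\begin{lemma}\label{lem:decoy}
In every equilibrium of every attack, every opponent $i$ has $P_i^J\ge(q_i-3/\ell)\,U$.
\end{lemma}

\begin{proof}
Let $u(d)$, $P(d)$ and $\Delta(d)$ be the expectations of $i$'s payoff, of his payment and of $\Delta_i$, conditional on $i\in J$ and $d_i=d$. Then $-U\le u(d)\le P(d)$ and $\Delta(d)\le a$.

A juror with $d+1$ decoys can deviate as follows. He picks one of his objection ballots uniformly at random and secretly casts it as no. He gives its role to a decoy and imitates a juror with $d$ decoys. Since types are independent, the play is distributed exactly as it is in equilibrium for the imitated type, and it is independent of which ballot he picked. Given the play, the proposal now passes with probability $\Phi-\Delta_i$ rather than $\Phi$. The deviation cannot be profitable, so
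\begin{align}
u(d+1)&\ge u(d)+\E\bigl[\Delta_i\,(U-T_i^1+T_i^0)\bigm| i\in J,\ d_i=d\bigr]\notag\\
&\ge u(d)+U\Delta(d)-aP(d).\label{eq:step}
\end{align}
The second line uses $\Delta_iT_i^1\le a\Phi T_i^1$ and $T_i^0\ge0$.

The average of $P(d)$ over all $d$ is $P_i^J$. Hence one of the $D/\ell$ largest values of $d$, say $d^*$, has $P(d^*)\le\ell P_i^J$. Since $D-d^*\le D/\ell$, we also have $\sum_{d<d^*}\Delta(d)\ge aD(q_i-1/\ell)$. Summing \eqref{eq:step} over $d<d^*$ yields
\[
\ell P_i^J+U\ \ge\ u(d^*)-u(0)\ \ge\ aD\bigl[(q_i-1/\ell)U-P_i^J\bigr].
\]
Dividing by $aD\ge\ell^2$ gives $(1+1/\ell)P_i^J\ge(q_i-2/\ell)U$. This proves the lemma if $P_i^J\le U$. If $P_i^J>U$, the lemma holds because $q_i\le1$.
\end{proof}

\subsection{The full price}

We now make every citizen a juror and obtain the main result.

\begin{theorem}[The full price of a majority]\label{thm:main}
Let $n$ be odd and $\varepsilon,\delta\in(0,1)$. There is a voting system with error at most $\delta$ and $O(n^4\varepsilon^{-3}\delta^{-1})$ ballots per citizen such that, for every majority $O$ of opponents, every equilibrium of every attack satisfies
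\[
C\ \ge\ (gW-\varepsilon)\,U .
\]
\end{theorem}

\begin{proof}
Use the Objection Rule with $\ell=\lceil6n/\varepsilon\rceil$ and
\begin{equation}\label{eq:par}
p=1,\quad b=\frac{n-1}2,\quad w=\frac{\delta}{\ell n},\quad\theta=\Bigl\lceil\frac\ell w\Bigr\rceil,\quad B(z)=w\max\{0,z-b\}.
\end{equation}
Each citizen holds at most $m+D=O(\ell^2/w)$ ballots, which gives the stated number.

Suppose that voting is sincere. If the opponents are a majority, the plain ballots reject the proposal. If they are a minority, then $Z_t\le|O|\le b$ for all $t\ge\ell$, because supporters contribute nothing to these $Z_t$. Hence $F\le\ell wn=\delta$ and $\Phi\ge1-\delta$. The error is thus at most $\delta$.

Now fix an equilibrium of an attack. Apply Lemma~\ref{lem:rule} to $G=O$ and take expectations. Since $|O|-b=g$ and $\E\Phi=W$,
\begin{equation}\label{eq:sumq}
\sum_{i\in O}q_i\ \ge\ gW-\frac{2n+1}{\ell}\ \ge\ gW-\frac{3n}\ell .
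\end{equation}
Lemma~\ref{lem:decoy} then gives $C\ge\sum_{i\in O}P_i^J\ge(gW-6n/\ell)U\ge(gW-\varepsilon)U$.
\end{proof}

By \eqref{eq:brute}, the bound cannot be improved beyond the term $\varepsilon U$ in any system with error at most $\delta$. The rationale is as follows. The adversary has three ways to stop a seller from keeping one ballot. She can pay him for each ballot, but then she pays for every decoy as well. She can promise to cast the ballots more to his liking when he delivers more of them, but this reward is worth at most $U$ in total and must be spread over about $D$ steps. Or she can pay him when the proposal passes, and then she must offset his whole stake.

\subsection{Critical and non-critical assumptions}

Two assumptions are essential to the proof. First, a missing ballot must go unnoticed. Citizens must be unable to prove how many ballots they received, and neither the total number of ballots nor the tally may be published. Known totals are precisely what the Devil's Menu exploits.

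Second, payments are non-negative. The bound degrades gradually if the adversary can also collect fines or deposits. If she can take at most $\beta U$ from each citizen, adding $\beta U$ to all payments gives an attack with the same equilibria. Her net expenditure is then at least $(gW-\varepsilon-\beta n)U$.

Other features do not matter. The proof never uses the supporters' incentives, so they may simply obey the adversary. It does not use any right to withdraw, so contracts may be signed before the ballots are issued. It also covers every refinement of Bayesian Nash equilibrium.

\section{How Many Ballots Are Needed?}\label{sec:number}

In Theorem~\ref{thm:main}, the number of ballots per citizen grows with the electorate. In this section we remove this dependence and then show that the remaining dependence on $\delta$ is nearly optimal.

\subsection{A secret jury}

We give objection ballots only to a small random sample, as in random sample voting \citep{chaum}. Every other citizen can pose as a juror, so the adversary must pay him nearly as much. We make $B$ smooth so that the announced decision cannot expose him.

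\begin{theorem}[Few ballots suffice]\label{thm:jury}
Let $\varepsilon,\delta\in(0,1)$, $\ell=\lceil10/\varepsilon\rceil$ and $k=\lceil2\ell^2\ln(2\ell/\delta)\rceil$. For every odd $n>k$ there is a voting system with error at most $\delta$ and
\[
O\Bigl(\frac1{\varepsilon^{5}\delta}\ln\frac2{\varepsilon\delta}\Bigr)
\]
ballots per citizen such that, for every majority $O$ of opponents, every equilibrium of every attack satisfies $C\ge(gW-\varepsilon n)\,U$.
\end{theorem}

\begin{proof}
Use the Objection Rule with
\[
p=\frac kn,\quad b=\frac k2+\frac k\ell,\quad w=\frac\delta{2\ell k},\quad\theta=\Bigl\lceil\frac{2\ell^2}\delta\Bigr\rceil,\quad B(z)=w\ell\ln\bigl(1+e^{(z-b)/\ell}\bigr).
\]
Condition \eqref{eq:B} holds, and $1/(w\theta)\le k/\ell$. Each citizen holds at most $m+D=O(\ell^3k/\delta)$ ballots. Let $K=|J\cap O|$.

We first bound the error. A sincere majority of opponents rejects the proposal through the plain ballots. So let $|O|<n/2$ and let voting be sincere. Then $Z_t\le K$ for $t\ge\ell$ and $Z_t\le|J|$ for $t<\ell$. Hence
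\[
1-\Phi\ \le\ F\ \le\ (m+\ell)B(K)+\ell w|J|.
\]
The last term has expectation $\delta/2$. The variable $K$ is binomial with mean at most $k/2$, and $e^{1/\ell}-1\le\ell^{-1}+\ell^{-2}$. Therefore
\[
\E B(K)\le w\ell\,\E e^{(K-b)/\ell}\le w\ell\exp\Bigl(\frac k{2\ell}+\frac k{2\ell^2}-\frac b\ell\Bigr)=w\ell\,e^{-k/(2\ell^2)}\le\frac{w\delta}2 .
\]
Since $(m+\ell)w=\ell(\theta+1)w\le2\ell^2/k\le1$, the error is at most $\delta$.

Next, let $F^{-i}$ and $\Phi^{-i}$ be the values of $F$ and $\Phi$ when juror $i$ is dropped from $J$ while his plain ballot still counts. Dropping him lowers each $Z_t$ by at most one. The inequality $y/(1+y)\le\ln(1+y)$ gives $B'\le B/\ell$, so $(1-1/\ell)F\le e^{-1/\ell}F\le F^{-i}\le F$. As $1-e^{-F}$ is concave in $F$ and vanishes at zero,
\begin{equation}\label{eq:private}
\Phi^{-i}\ge\Phi\qquad\text{and}\qquad1-\Phi^{-i}\ge(1-1/\ell)(1-\Phi).
\end{equation}
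In particular, $\Phi^{-i}\le\Phi+1/\ell$.

Now fix an equilibrium of an attack and an opponent $i$. Let $P_i$ be his expected payment, and let $W_i^J=\E[\Phi\mid i\in J]$. When he is not a juror, he can imitate the juror with the same $d_i$, using $m$ decoys in the roles of the objection ballots. The play is then distributed as it is for a juror, and the proposal passes with probability $\Phi^{-i}$. By \eqref{eq:private}, this gives him an expected payoff of at least
\[
(1-1/\ell)P_i^J-(W_i^J+1/\ell)U .
\]
His equilibrium payoff as a juror, $P_i^J-W_i^JU$, is also at least this amount. The same is therefore true of his overall payoff $P_i-WU$. With Lemma~\ref{lem:decoy} and $q_i\le1$, we obtain
\begin{equation}\label{eq:Pi}
P_i/U\ \ge\ W+q_i-W_i^J-5/\ell .
\end{equation}
Lemma~\ref{lem:rule} with $G=J\cap O$, together with $\E K\le k$, gives
\[
\sum_{i\in O}(q_i-W_i^J)=\frac1p\,\E\Bigl[\sum_{i\in J\cap O}\frac{\Delta_i}a-K\Phi\Bigr]\ge-\frac1p\Bigl(bW+\frac{3k}\ell\Bigr)\ge-\frac n2W-\frac{4n}\ell .
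\]
Summing \eqref{eq:Pi} over $O$ yields $C/U\ge(g-\tfrac12)W-9n/\ell$. Since $n\ge\ell$, this is at least $gW-10n/\ell\ge gW-\varepsilon n$.
\end{proof}

\subsection{The Devil's Ladder}

We now take the adversary's side and consider an arbitrary voting system. Types may be correlated in any way. We need only a weak form of accuracy, which every system with error at most $\delta$ has:
\begin{quote}
(A$_\delta$) If at most $n/3$ citizens are opponents and voting is sincere, the proposal fails with probability at most $\delta$.
\end{quote}
Majority voting in a large random sample also satisfies (A$_\delta$) with a small $\delta$, although it often errs when the electorate is nearly tied.

Let $\psi(s,R)$ be the probability that the proposal fails when the citizens in $R$ cast all their ballots as no and all other ballots say yes.

\begin{lemma}\label{lem:few}
Under \textup{(A$_\delta$)}, every integer $r$ with $1\le r\le n/12$ satisfies
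\[
\E\max_{|R|\le r}\psi(s,R)\le4^r\delta .
\]
\end{lemma}

\begin{proof}
Let $S$ be a uniformly random set of $\lfloor n/3\rfloor$ citizens, independent of $s$. Since $\lfloor n/3\rfloor-r+1\ge n/4$, it contains any given set $R$ of size at most $r$ with probability at least $4^{-r}$. By monotonicity, $\psi(s,R)\le4^r\,\E[\psi(s,S)\mid s]$ for all such $R$. Finally, $\E\psi(s,S)\le\delta$ by (A$_\delta$).
\end{proof}

A few citizens who refuse to sell are thus harmless on average. The difficulty is that their refusal may make others pivotal, who then refuse in turn. The Devil's Ladder stops this process by raising the price geometrically with the number of refusals:
\begin{enumerate}
\item The adversary announces the prices $\pi_j=2U\min\{1,\delta^{1-j/r}\}$ for $j=0,1,2,\dots$
\item Simultaneously, each citizen hands over any of his ballots and chooses one of two slots. Slot~1 declares that he has handed over everything, and slot~2 that he has not.
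\item She casts all ballots she has received as yes. After the vote, she pays each citizen $\pi_j$ per ballot delivered, where $j$ is the number of \emph{other} citizens in slot~2.
\end{enumerate}
The idea of letting prices depend on the other citizens' slots is taken from the Devil's Menu.

\begin{theorem}[The Devil's Ladder]\label{thm:ladder}
Let $\delta\in(0,1)$, and suppose that a voting system satisfies \textup{(A$_\delta$)} and never issues more than $M$ ballots in total. For every set $O$ and every integer $r$ with $1\le r\le n/12$, the Devil's Ladder has an equilibrium with
\[
W\ge1-2\cdot4^r\delta\qquad\text{and}\qquad C\le3r\,4^r\,\delta^{1-1/r}MU .
\]
\end{theorem}

\begin{proof}
Restrict the citizens to truthful slots. The restricted game is finite and has an equilibrium. This is also an equilibrium without the restriction, because a citizen's slot does not affect his own payoff. Let $R$ be the random set of citizens who keep at least one ballot, and let $\Psi=1-\Phi$. By monotonicity, $\Psi\le\psi(s,R)$.

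Citizen $i$ could instead always hand over everything. In the event $i\in R$, this brings him at least $\pi_{|R|-1}$ in additional money. It raises the probability of passing by an amount between $0$ and $\Psi$, which costs him at most $U\Psi$. Hence
\[
\E\bigl[\mathbf 1_{i\in R}\,\pi_{|R|-1}\bigr]\le U\,\E\bigl[\mathbf 1_{i\in R}\,\Psi\bigr].
\]
Put $A=\E[|R|\,\pi_{|R|-1}]$, where the product is zero if $R$ is empty. Sum over $i$ and split according to whether $|R|\le r$. Lemma~\ref{lem:few}, and the fact that $\pi_{|R|-1}=2U$ when $|R|>r$, give
\[
A\ \le\ U\,\E[|R|\Psi]\ \le\ r4^r\delta U+U\,\E\bigl[|R|\,\mathbf 1_{|R|>r}\bigr]\ \le\ r4^r\delta U+A/2 .
\]
Thus $A\le2r4^r\delta U$, and $\Pr(|R|>r)\le A/(2rU)\le4^r\delta$. Using Lemma~\ref{lem:few} again, we get $1-W\le2\cdot4^r\delta$.

No ballot is paid more than $\pi_{|R|}$, and $\pi_j\le\delta^{-1/r}\pi_{j-1}$ for $j\ge1$. Therefore
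\[
C\le M\,\E\pi_{|R|}\le M\bigl(2\delta U+\delta^{-1/r}A\bigr)\le3r\,4^r\,\delta^{1-1/r}MU.\qedhere
\]
\end{proof}

If every citizen holds exactly one ballot, as in \citet{gmt17}, the adversary observes $R$ and can assign the slots herself. The proof then applies to every equilibrium.

Theorems~\ref{thm:jury} and~\ref{thm:ladder} together determine how many ballots protection requires. Fix $\gamma\in(0,1/2)$ and $c\in(0,1)$. Call a system \emph{protective} if $C\ge c\,gWU$ in every equilibrium of every attack with $g\ge\gamma n$ and $W\ge1/2$. Let $\Lambda(\delta)$ be the infimum of all $\Lambda$ such that, for all large odd $n$, some protective system has error at most $\delta$ and issues at most $\Lambda n$ ballots.

\begin{corollary}
For fixed $\gamma$ and $c$, as $\delta\to0$,
\[
\frac1\delta\,e^{-O\left(\sqrt{\ln(1/\delta)}\right)}\ \le\ \Lambda(\delta)\ \le\ O\Bigl(\frac1\delta\ln\frac1\delta\Bigr).
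\]
In particular, $\Lambda(\delta)=\delta^{-1+o(1)}$.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:jury} with $\varepsilon=(1-c)\gamma/2$. For the lower bound, let all citizens be opponents and apply Theorem~\ref{thm:ladder} with $r=\lceil\sqrt{\ln(1/\delta)}\,\rceil$ and $n\ge12r$. For small $\delta$ we have $W\ge1/2$. A protective system must then satisfy $c\gamma/2\le3r4^r\delta^{1-1/r}\Lambda$, and $3r4^r\delta^{-1/r}=e^{O(r)}$.
\end{proof}

\section{Extensions}\label{sec:ext}

We first show that private ballot holdings are indispensable. We then allow unequal stakes and, finally, an adversary who may favor either alternative.

\subsection{Public ballot holdings}

If the adversary knows all types, splitting votes into many ballots does not help. She can use a threat of the kind studied by \citet{segal}.

\begin{proposition}
Suppose that $n\ge12$, that \textup{(A$_\delta$)} holds, and that the profile $s$ is public. Then, for every majority $O$ of opponents, some attack has an equilibrium with $W\ge1-4\delta$ and $C=0$.
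\end{proposition}

\begin{proof}
Let $\lambda(s)=\max_{i\in O}\psi(s,\{i\})$, so that $\psi(s,\emptyset)\le\lambda(s)\le\psi(s,O)$. The adversary asks the opponents to hand over all their ballots simultaneously and for free. If any ballot is missing, she casts those she has received as yes. Otherwise she randomizes between all yes and all no so that, with the supporters voting yes, the proposal fails with probability $\lambda(s)$. An opponent $i$ who deviates alone obtains a failure probability of at most $\psi(s,\{i\})\le\lambda(s)$. Compliance is thus an equilibrium, and $\E\lambda(s)\le4\delta$ by Lemma~\ref{lem:few}.
\end{proof}

\subsection{General stakes}

The Objection Rule does not depend on $U$. Suppose now that opponent $i$ loses $U_i>0$, that the adversary knows these stakes, and that the opponents are numbered so that $U_1\le U_2\le\dots$. The brute-force attack then compensates the $g$ cheapest opponents. Again she cannot do appreciably better.

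\begin{corollary}
In the system of Theorem~\ref{thm:main}, every equilibrium of every attack satisfies $C\ge W(U_1+\dots+U_g)-\varepsilon U_g$.
\end{corollary}

\begin{proof}
Put $\hat q_i=\max\{0,q_i-3/\ell\}$. Lemma~\ref{lem:rule} gives $\hat q_i\le W$, and \eqref{eq:sumq} gives $\sum_{i\in O}\hat q_i\ge gW-\varepsilon$. Lemma~\ref{lem:decoy} involves only the stake of the citizen concerned. Hence
\[
C\ge\sum_{i\in O}U_i\hat q_i\ge U_g(gW-\varepsilon)-\sum_{i\le g}(U_g-U_i)W=W\sum_{i\le g}U_i-\varepsilon U_g.\qedhere
\]
\end{proof}

\subsection{Protecting both alternatives}

The Objection Rule guards against an adversary who wants the proposal to pass. In a contest between two candidates, the designer may not know which one the adversary favors. At a fixed margin, he can still enforce a price of order $nU$ that does not shrink with $\delta$.

\begin{proposition}\label{prop:both}
For all $\gamma,\eta\in(0,1/2)$ there is $c>0$ such that, for every odd $n$ and every $\delta\in(0,1)$, some voting system with error at most $\delta$ has the following property. Take either decision, and suppose that at least $(1/2+\gamma)n$ citizens each lose $U$ from it. Then every equilibrium of every attack that produces this decision with probability $W$ satisfies $C\ge c\,(W-\eta)\,nU$.
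\end{proposition}

\begin{proof}
Let $h(u)=1/(1+e^{-\rho(u-1/2)})$, with $\rho>0$ so large that $h(1/2-\gamma)\le\eta/2$. Choose $\sigma\in(0,1)$ such that $h$, $1-h$ and $h'$ lie in $[\sigma,1/\sigma]$ on $[0,1]$. Put $c=\sigma^4\gamma/2$ and $\ell=\lceil12/(c\eta)\rceil$, and take the other parameters from \eqref{eq:par}. Let $\tilde a=1/(\sigma^2n)$, and enlarge $D$ to a multiple of $\ell$ that also satisfies $\tilde aD\ge\ell^2$.

Each citizen receives a plain ballot, an \emph{auxiliary} ballot, two sets of $m$ objection ballots, and $d_i$ decoys. Compute $X=e^{-F}$ from the no-votes in the first sets. Compute $X'$ in the same way from the yes-votes in the second sets. Let $Q=h(y/n)$, where $y$ is the number of auxiliary ballots that say yes. Define
\[
\Phi=H+\chi Q,\qquad
(H,\chi)=\begin{cases}(X,\,1-X)&\text{if most plain ballots say yes,}\\(0,\,1-X')&\text{otherwise.}\end{cases}
\]
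This rule is symmetric between yes and no. It is monotone in the plain ballots, since $\Phi\ge Q$ in the first case and $\Phi\le Q$ in the second. It is monotone in the other ballots, since $\Phi$ is non-decreasing in $X$ and $Q$ and non-increasing in $X'$. As in Theorem~\ref{thm:main}, a sincere majority for yes gives $X\ge1-\delta$, and one for no gives $X'\ge1-\delta$. The error is therefore at most $\delta$.

By symmetry, assume that the decision in question is to pass the proposal. Then $g\ge\gamma n$. The proof of Lemma~\ref{lem:decoy} uses only that the $d_i$ are independent and uniform, that decoys are not counted, that $\ell$ divides $D$, that $aD\ge\ell^2$, and that $0\le\Delta_i\le a\Phi$. We apply it twice.

First, let an opponent keep a random ballot from his first set. Note that $H$ is the passing probability under the Objection Rule. The fall in $\Phi$ is $1-Q$ times the fall in $H$, so in expectation it is at most $aH\le a\Phi$. Since $1-Q\ge\sigma$, Lemmas~\ref{lem:rule} and~\ref{lem:decoy} give
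\[
C/U+6n/\ell\ \ge\ \sigma g\,\E H\ \ge\ 2cn\,\E H .
\]

Second, let him keep his auxiliary ballot. If it would have said no, nothing changes. If it would have said yes, $\Phi$ falls by at least $\chi\sigma/n$ and by at most $\chi/(\sigma n)\le\tilde a\Phi$. The number of opponents whose auxiliary ballot says yes is at least $\max\{0,y-(1/2-\gamma)n\}$, and hence at least $\sigma n\max\{0,Q-\eta/2\}$. Lemma~\ref{lem:decoy} with $\tilde a$ in place of $a$ gives
\[
C/U+3n/\ell\ \ge\ \sigma^4n\,\E\bigl[\chi\max\{0,Q-\eta/2\}\bigr]\ \ge\ 2cn\bigl(\E[\chi Q]-\eta/2\bigr).
\]
Averaging the two bounds yields $C/U\ge cn(W-\eta/2)-6n/\ell\ge cn(W-\eta)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

When citizens care only about the decision, an accurate monotone system with one ballot per citizen can be captured for a small fraction of what a clear majority has at stake, whether or not some of the ballots are decoys. With enough ballots per citizen, decoys can instead make every attack essentially as expensive as compensating the missing voters in full. This requires private ballot holdings, an unpublished tally, and an adversary who cannot fine citizens. In large electorates, about $1/\delta$ ballots per citizen separate the two cases.

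Several questions remain. We have not optimized the dependence on $\varepsilon$, and our constants are too large for direct use. The bounds on the number of ballots differ by a subpolynomial factor in $1/\delta$. We also do not know whether one system can enforce the full price, rather than a constant fraction of it, for both alternatives at once, or how much of the tally can safely be published.

\end{document}
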